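# Adam Can Destroy Weight Sparsity in Rectifier Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectifier networks trained with Adam and an $L_2$ penalty often end with many units whose weights are numerically zero. Yaguchi et al. proposed deleting these units, and analyzed the effect for units that receive no gradient from the loss. We show that it does not extend in general to units that are merely redundant or almost inactive. For any Adam parameters with $\beta_1^2<\beta_2<1$ and $\epsilon>0$, any penalty strength and any large width, we construct a training set on which the objective of a one-hidden-layer network with the linear loss is within a factor $1\pm\delta$ of the penalty alone. With full batches and small, nonincreasing, nonsummable step sizes, momentum SGD sends all weights to zero. Adam, with high probability over He initialization, sends the weight norm of *every* unit to infinity. Without biases, this growth holds up to any prescribed time for the squared loss, and for cross-entropy when the penalty and $\epsilon$ are scaled down. In a second example, with frozen output weights, no biases and vanishing step sizes, all activations tend to zero while the weight norms stay arbitrarily large.

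## I. Introduction

Removing whole units is a direct way to fit a neural network onto a small device. Yaguchi et al. [1] observed that ordinary training can select the units to remove. With ReLU activations, an $L_2$ penalty and Adam [2], many weight vectors fell below $10^{-15}$. With momentum SGD (mSGD), none did. On MNIST, about 300 units survived whether the initial width was 500, 1000 or 2000.

The analysis in [1] assumes an inactive unit, whose gradient is exactly $\lambda w$. The experiments suggest three stronger statements:

1. Adam removes redundant units at least as well as mSGD.
2. The number of survivors does not grow with the width.
3. Approximate inactivity is enough for the weights to vanish.

In this paper, we show that none of these holds in general, for any Adam parameters in the standard range, including the defaults. Our main example uses full batches and the linear loss. Every unit is redundant, and mSGD reaches 100% sparsity. Adam stays at 0%, and each weight vector grows linearly in the sum of the step sizes. Our second example freezes the output weights and has no biases, but allows cross-entropy and any batch size. Its units are exactly inactive at nearly all steps and their outputs tend to zero, yet their weights remain large.

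The mechanism is oscillation across the kink of the ReLU. Different coordinates normalize the oscillating gradient differently, and this produces a steady motion against the penalty.

Section II gives the setting and the construction, and Section III states the results. Section IV reviews related work, and Section V concludes.

## II. Proposed Construction

### A. Problem Setting

Let $\sigma(z)=\max(z,0)$, with $\sigma'(0)=0$ in backpropagation, and let $|\cdot|$ be the Euclidean norm. We consider the network $f(x)=\sum_{k=1}^n a_k\sigma(w_k^\top x+b_k)+c$ and the objective

$$F=\frac1N\sum_{i=1}^N\mathcal L(f(x_i),y_i)+\mathcal R,\qquad \mathcal R=\frac\lambda2\sum_{k=1}^n(a_k^2+|w_k|^2).\tag{1}$$

As in [1], $\lambda>0$, biases are not penalized, and model reduction deletes unit $k$ if $|w_k|<\xi$. *He initialization* [3] in input dimension $d$ draws independently $w_k\sim\mathcal N(0,2I/d)$ and $a_k\sim\mathcal N(0,2/n)$, with zero biases.

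A *schedule* is a positive nonincreasing sequence $\alpha_t$ with $T_t=\sum_{r\le t}\alpha_r\to\infty$. Constant step sizes are included. Let $g_t$ be the gradient for a scalar parameter $\theta$, evaluated at iterate $t-1$. Adam, in the form used in [1], is

$$\theta_t=\theta_{t-1}-\alpha_tU_t(g),\qquad U_t(g)=\frac{\langle g\rangle_t}{\sqrt{\|g\|_t^2+\epsilon}},\tag{2}$$

with the bias-corrected moments

$$\langle g\rangle_t=\sum_{r=1}^t\frac{(1-\beta_1)\beta_1^{t-r}}{1-\beta_1^t}g_r,\qquad \|g\|_t^2=\sum_{r=1}^t\frac{(1-\beta_2)\beta_2^{t-r}}{1-\beta_2^t}g_r^2 .$$

Throughout, $0\le\beta_1<\sqrt{\beta_2}<1$ and $\epsilon>0$ are fixed. The mSGD update is $v_t=\mu v_{t-1}-\alpha_tg_t$, $\theta_t=\theta_{t-1}+v_t$, with $v_0=0$ and fixed $\mu\in[0,1)$. We write $c_\mu,C_\mu$ for positive constants depending only on $\mu$.

### B. Training Set

For an integer $G\ge1$, a *tooth* of length $h$ at position $\tau$ is the function

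$$G\sigma(z-\tau)-(G+1)\,\sigma\!\Big(z-\tau-\frac h{G+1}\Big)+\sigma(z-\tau-h).$$

It rises with slope $G$, falls with slope $-1$, and vanishes outside $[\tau,\tau+h]$. A sum of teeth $\phi(z)=\sum_ic_i\sigma(z-\tau_i)$ satisfies $\sum c_i=\sum c_i\tau_i=0$. Using $\sigma(z)=\sigma(-z)+z$, we obtain for all real $Y,S$

$$\sum_ic_i\sigma(Y-\tau_iS)=|S|\,\phi(Y/S),\tag{3}$$

where the right side is read as zero when $S=0$.

The parameters $K,\Gamma,h,\zeta$ below are fixed in Appendix C. Put $\varrho=K^{-4}$.

- Let $\phi_1$ consist of teeth with $G=K^2$ and length $h$ that tile $[1/K-\varrho,\,1/K+\varrho]$.
- Let $\phi_2$ consist of teeth with $G=1$ and length $20h$ that tile $[-\varrho,\varrho]$.

For $u\in\mathbb R^3$, write $S=u_1+u_2$, $D=u_1-u_2$ and $Z=u_3$, and define

$$\Psi_0(u)=-2\zeta\lambda|S|+\Gamma K|S|\big(\phi_1(Z/S)+\phi_2(D/S)\big).\tag{4}$$

Split $w\in\mathbb R^d$ into $d/3$ blocks of three coordinates, and let $\Psi(w)$ be the sum of $\Psi_0$ over the blocks. By (3), we can write $\Psi(w)=\sum_{i=1}^{N/2}y_i\sigma(\ell_i^\top w)$ with $y_i=\pm1$. In each block, the linear forms are $\pm2\zeta\lambda S$, together with $|c_i|$ copies of each $\Gamma K(Z-\tau_iS)$ from $\phi_1$ and of each $\Gamma K(D-\tau_iS)$ from $\phi_2$.

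The training set consists of the $N$ samples

$$(N\ell_i,\;y_i)\quad\text{and}\quad(2N\ell_i,\;-y_i),\qquad i=1,\dots,N/2.\tag{5}$$

The teeth will be low enough to have little effect on the value of $F$, and steep enough to dominate its gradient.

## III. Theoretical Analysis

This section describes the mechanism and states its consequences. The longer proofs are in the appendices.

### A. Preliminaries

The weights in each moment sum to one. The weight at lag $j$ lies between $(1-\beta_i)\beta_i^j$ and $\beta_i^j$, and the lags $j\ge L$ have total weight at most $\beta_i^L$. By Cauchy–Schwarz,

$$|\langle g\rangle_t|\le C_0\|g\|_t,\qquad C_0=\big((1-\beta_2)(1-\beta_1^2/\beta_2)\big)^{-1/2}\ge1.\tag{6}$$

If $g$ vanishes on the last $L$ steps, the bound gains a factor $(\beta_1/\sqrt{\beta_2})^L$. By (6), a coordinate moves by at most $C_0\alpha_t$ per step. The denominator in (2) is 1-Lipschitz in $\|g\|_t$, so we also have

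$$|U_t(g)-U_t(g')|\le\frac{2C_0\|g-g'\|_t}{\max(\|g'\|_t,\sqrt\epsilon)}.\tag{7}$$

Now consider the four vectors

$$\gamma(p,q)=(-p+q,\;-p-q,\;Kp),\qquad p\in\{K^2,-1\},\quad q\in\{K,-K\}.$$

Their convex hull contains zero, so as SGD steps they can cancel. We show that as Adam steps they cannot cancel, in any order.

Call a step with $p=K^2$ a *burst*. A burst moves $S$ upward at a speed bounded below independently of $K$. The opposing value $p=-1$ moves $S$ downward at speed only $O(1/K)$, because $q$ keeps the first two denominators large. In the absence of bursts, $Z$ soon moves upward at nearly unit speed.

Formally, let Adam update $u\in\mathbb R^3$ with gradients $g_r$, and let $\gamma_r=\gamma(p_r,q_r)$ be any sequence. Call step $t$ *regular* if, for some $A\ge\sqrt\epsilon$, each of the three coordinates satisfies $\|g-A\gamma\|_t\le A$.

**Proposition III.1.** *There are an integer $K\ge100$ and constants $C_1$ and $\nu\in[12C_0/K,\,1)$, depending only on $\beta_1,\beta_2$, with the following property. Suppose all steps in $(s,t]$ are regular. Let $T=T_t-T_s$, and let $\Delta$ denote the change from time $s$ to time $t$. Then:*

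*(a) $\Delta S+\nu\Delta Z\ge\nu T/2-C_1\alpha_1$.*

*(b) If $p_r$ has constant sign $\varsigma$ on $(s+1,t]$, then $\varsigma\Delta Z\le-T/2+C_1\alpha_1$.*

*(c) If $q_r$ has constant sign $\varsigma$ on $(s+1,t]$, then $\varsigma\Delta D\le|\Delta Z|-\nu T/2+C_1\alpha_1$.*

Part (a) already gives a deterministic convex example. The function

$$F_0(u)=\max\{K^2(KZ-S),\;S-KZ\}+K|D|+|S|$$

is the maximum of eight linear functions and is positive except at the origin.

**Corollary III.2.** *Let $\epsilon\le1$, and run Adam on $F_0$ using the gradient of any maximizing linear piece. For every starting point and every schedule, $F_0(u_t)\to\infty$.*

Indeed, each gradient is $\gamma(p,q)\pm(1,1,0)$. Every step is therefore regular with $A=1$, and $S+\nu Z\to\infty$.

### B. Divergence Analysis

Our main result uses the linear loss $\mathcal L(f,y)=-yf$, which is the unhinged loss of [4] up to a constant.

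**Theorem III.3.** *Fix $\lambda>0$ and $\delta\in(0,1/2]$. For every sufficiently large width $n$, there are a training set with $d=O(\log n)$ and $N\le(\log n)^{O(1)}$, and a number $\alpha^*\ge(\log n)^{-O(1)}$, such that the following hold for the linear loss. All weights and biases are trained with full batches, using any schedule with $\alpha_1\le\alpha^*$.*

*(i) For all parameter values, $(1-\delta)\mathcal R\le F\le(1+\delta)\mathcal R$. In particular, every minimizer has all weights zero.*

*(ii) From any initialization with zero biases, mSGD satisfies $\mathcal R_t\le C_\mu e^{-\lambda T_t/4}\mathcal R_0$.*

*(iii) With probability at least $1-2/n$ over He initialization, Adam satisfies*

$$|w_{k,t}|\ge\kappa\,\big(d^{-1/2}+T_t\big)\qquad\text{for all }k\le n\text{ and }t\ge0,$$

*where $\kappa>0$ depends only on $\beta_1,\beta_2$.*

Thus, for any threshold $\xi\le\kappa d^{-1/2}$, model reduction eventually deletes every unit under mSGD and never deletes a unit under Adam. For a larger threshold, it eventually deletes none under Adam. Growth linear in $T_t$ is the fastest that (6) permits.

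The example transfers to the usual losses on any finite horizon.

**Corollary III.4.** *In Theorem III.3, remove the biases and fix any $T^*<\infty$. For sufficiently small $\eta>0$, use either*

- *the squared loss $\frac12(f-y)^2$ on the data $(\eta x_i,y_i/\eta)$, or*
- *the cross-entropy $\log(1+e^{-yf})$ on the data $(\eta x_i,y_i)$, with $(\lambda,\epsilon)$ replaced by $(\eta\lambda/2,\eta^2\epsilon/4)$ and the step sizes of mSGD multiplied by $2/\eta$.*

*Then zero is the unique minimizer. With probability at least $1-3/n$ over He initialization, (ii) holds for all $t$ and (iii) holds while $T_t\le T^*$. Both bounds use the original $\lambda$ and $T_t$.*

The bound for mSGD does not depend on $T^*$. Hence the time until Adam removes its first unit can exceed the time until mSGD removes its last by an arbitrary factor.

All results up to this point also hold, with the same proofs, for the denominator $\|g\|_t+\sqrt\epsilon$, which is the form used in [2].

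### C. Almost Inactive Units

We next ask how far the assumption $g_t=\lambda w_{t-1}$ can be relaxed. One extension is always available.

**Proposition III.5.** *Suppose $\alpha_t\to0$, and a scalar weight has gradient $g_t=\lambda w_{t-1}+e_t$ with $\limsup|e_t|\le\bar g$. Then Adam satisfies $\limsup|w_t|\le\bar g/\lambda$.*

In particular, a unit that eventually stops firing is removed. The next theorem shows that rare and vanishing activations are not enough, even for a strongly convex objective.

**Theorem III.6.** *Freeze $a_k=1$, remove the biases, and use cross-entropy. Fix $N\ge2$. Use either independent uniform mini-batches of size $M$, drawn with replacement, with $\sum\alpha_t^2<\infty$, or full batches ($M=N$) with $\alpha_t\to0$.*

*There is $\kappa'>0$, depending only on $\beta_1,\beta_2,M,N$, such that for every $d\geq1$ some training set of size $N$ in $\mathbb R^{d+1}$ has the following properties for every $\lambda>0$, every width and every such schedule.*

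*(i) $F$ is strongly convex with minimizer zero, and mSGD converges to zero.*

*(ii) For almost every initialization, almost surely every unit under Adam satisfies $\max_i\sigma(w_t^\top x_i)\to0$ and*

$$\frac{\kappa'\sqrt{d\epsilon}}{\lambda}\le\liminf_t|w_t|\le\limsup_t|w_t|\le\frac{3M\sqrt{d\epsilon}}\lambda .$$

This training set has two inputs pointing in opposite directions, and the other inputs are zero. At most one sample activates a given unit. At each step, its gradient therefore equals $\lambda w$ exactly with conditional probability at least $1-M/N$. By choosing $N$ and then $d$, we can make this probability arbitrarily close to one and the limiting norm arbitrarily large. The theorem also shows that the order $1/\lambda$ in Proposition III.5 is attained.

## IV. Related Work

Mehta et al. [5] found the sparsity effect independently of [1] and related it experimentally to feature selectivity. Sabri [6] proved that Adam moves a weight toward zero when the loss gradient is smaller than the penalty gradient throughout a window, under conditions on the earlier history and on the variation of the weight. An inactive weight follows Adam on a scalar quadratic, which is studied in [7], [8]. Our examples concern units that keep crossing a kink, where neither domination by the penalty gradient nor the quadratic model applies. Vasudeva et al. [9] also use the linear loss to compare Adam and gradient descent on ReLU networks, with a focus on the learned features.

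The idea that Adam underweights rare large gradients is due to Reddi et al. [10], and our bursts rely on it. Heilman and Mohanty [11] extended their counterexample to all moment parameters. Zhang et al. [12] gave finite-sum divergence examples, and Dereich and Jentzen [13] described the bias of stochastic Adam through a vector field. In these works, the troublesome gradient sequence comes from sampling or from changing losses. Toint [14] gave a deterministic smooth example for a fixed step size.

The use of kinks to defeat sign-based methods is due to Karimireddy et al. [15]. Parshakova et al. [16] and Lai et al. [17] developed such examples for Muon. Adam additionally has a denominator that remembers past gradients, and Proposition III.1 controls this memory for every ordering of the four vectors. To our knowledge, no earlier result gives divergence of every unit of a regularized ReLU network from random initialization, with exact gradients and any $\beta_1^2<\beta_2<1$.

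Our data depend on $\beta_1$ and $\beta_2$. The examples are therefore consistent with convergence results that choose these parameters after the problem or let them tend to one [12], [18].

## V. Conclusions

We have shown that ReLU activations, an $L_2$ penalty and Adam do not by themselves imply weight sparsity. With full batches and the linear loss, Adam can keep and enlarge every unit of a network that mSGD removes entirely. With frozen output weights and no biases, it can keep large weights on units whose outputs vanish. A general guarantee for the method of [1] therefore needs a further assumption, such as control of the loss gradient.

These are worst-case constructions with very large constants, and they do not dispute the experiments in [1]. For trained output weights, we prove divergence over an infinite horizon only for the linear loss and full batches. In that example, the biases stay at zero because their gradients cancel exactly.

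## References

[1] A. Yaguchi, T. Suzuki, W. Asano, S. Nitta, Y. Sakata, and A. Tanizawa, "Adam induces implicit weight sparsity in rectifier neural networks," ICMLA, 2018.

[2] D. Kingma and J. Ba, "Adam: A method for stochastic optimization," ICLR, 2015.

[3] K. He, X. Zhang, S. Ren, and J. Sun, "Delving deep into rectifiers," ICCV, 2015.

[4] B. van Rooyen, A. Menon, and R. Williamson, "Learning with symmetric label noise: The importance of being unhinged," NIPS, 2015.

[5] D. Mehta, K. I. Kim, and C. Theobalt, "On implicit filter level sparsity in convolutional neural networks," CVPR, 2019.

[6] M. Sabri, "Coupled weight decay inflates forgetting in continual learning," arXiv:2612.24452.

[7] Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu, and Y. Zhang, "Towards understanding Adam convergence on highly degenerate polynomials," arXiv:2603.09581.

[8] Y. Fong and H. Yang, "Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal," arXiv:2608.20638.

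[9] B. Vasudeva, J. W. Lee, V. Sharan, and M. Soltanolkotabi, "The rich and the simple: On the implicit bias of Adam and SGD," arXiv:2505.24022.

[10] S. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," ICLR, 2018.

[11] S. Heilman and S. Mohanty, "On the convergence of Adam, revisited," arXiv:2607.03519.

[12] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun, "Adam converges without any modification on update rules," arXiv:2603.02092.

[13] S. Dereich and A. Jentzen, "Convergence rates for the Adam optimizer," arXiv:2407.21078.

[14] Ph. L. Toint, "Divergence of the ADAM algorithm with fixed-stepsize: A (very) simple example," preprint, 2023.

[15] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," ICML, 2019.

[16] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower, "Muon does not converge on convex Lipschitz functions," arXiv:2605.08980.

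[17] L. Lai, T. Lin, and J. Zhang, "Nonsmooth optimization via orthogonalized momentum," arXiv:2609.13677.

[18] Z. Liu, "Adam converges in nonsmooth nonconvex optimization," arXiv:2606.22326.

## Appendices

### A. Drift of Adam (Proposition III.1)

Let $B_r$ indicate a burst at step $r$, and let $J_r$ indicate a burst somewhere in $(r-L,r]$. Since the step sizes do not increase,

$$\sum_{s<r\le t}\alpha_rJ_r\le L\sum_{s<r\le t}\alpha_rB_r+L\alpha_{s+1}.\tag{8}$$

Take $L=\lceil\sqrt K\rceil$ and $\nu=(1-\beta_1)/(2C_0L)$. Implied constants in this appendix depend only on $\beta_1,\beta_2$. We take $K$ large, so that every $O(1/K)$ term is small compared with $\nu$.

Consider a regular step $r$. Write the update as $u_r=u_{r-1}+\alpha_rV$, and omit the index $r$ on the moments. Every coordinate of $\gamma$ has modulus at least $K-1$. By (7) and $A\ge\sqrt\epsilon$,

$$V_j=-\langle\gamma^{(j)}\rangle/\|\gamma^{(j)}\|+O(1/K).$$

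Put $\rho=(\|p\|^2+K^2)^{1/2}$. Both values of $p$ satisfy $|pq|\le(p^2+K^2)/K$, so $\|p\pm q\|=\rho(1+O(1/K))$. With (6), this gives

$$V_1=\frac{\langle p\rangle-\langle q\rangle}\rho+O(1/K),\quad V_2=\frac{\langle p\rangle+\langle q\rangle}\rho+O(1/K),\quad V_3=-\frac{\langle p\rangle}{\|p\|}+O(1/K).$$

We have $\langle p\rangle\ge(1-\beta_1)K^2B_r-1$, $\;1\le\|p\|\le K^2$ and $K\le\rho\le2K^2$. Hence

$$V_1+V_2\ge(1-\beta_1)B_r-O(1/K),\qquad V_3\le\frac1{\|p\|}-(1-\beta_1)B_r+O(1/K).\tag{9}$$

If $p$ is constant on the last $L$ steps, older terms change $\langle p\rangle$ and $\|p\|$ by $O(K^2\beta_2^{L/2})=O(1/K)$. In that case $V_3=-\operatorname{sign}p_r+O(1/K)$. Summing, and using (6) for the first $L$ steps of the interval, proves (b).

The same estimate shows that $V_3\ge1-2C_0J_r-O(1/K)$ at every regular step. Summing and applying (8) yields

$$(1-\beta_1)\sum_{s<r\le t}\alpha_rB_r\ge\nu(T-\Delta Z)-O(T/K)-\alpha_1.\tag{10}$$

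Together with the first inequality of (9), this proves (a).

Finally, suppose $q=\varsigma K$ on the last $L$ steps. Then $\varsigma\langle q\rangle\ge K/\sqrt2$. Since $\rho\le\sqrt2K\|p\|$, we get $2\varsigma\langle q\rangle/\rho\ge1/\|p\|$. The second inequality of (9) now gives

$$\varsigma(V_1-V_2)+V_3\le-(1-\beta_1)B_r+O(1/K).$$

Summing and using (10), we obtain $\varsigma\Delta D+(1-\nu)\Delta Z\le-\nu T/2+O(L\alpha_1)$. This proves (c). ∎

### B. Convergence of mSGD

Let $\theta$ be the vector of trained weights. Suppose that, for some $\Lambda\ge\lambda$ and $E\ge0$,

$$\theta_{t-1}^\top g_t\ge\tfrac\lambda2|\theta_{t-1}|^2,\qquad |g_t|^2\le\Lambda^2(|\theta_{t-1}|^2+E).\tag{11}$$

Put $\tilde\theta_t=\theta_t+\frac\mu{1-\mu}v_t$ and $\Phi_t=|\tilde\theta_t|^2+|v_t|^2$. Then $\tilde\theta_t=\tilde\theta_{t-1}-\alpha_tg_t/(1-\mu)$. Expanding the squares and applying Young's inequality to the terms $\alpha_tv_{t-1}^\top g_t$ gives

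$$\Phi_t-\Phi_{t-1}\le-\lambda\alpha_t|\theta_{t-1}|^2-\tfrac{1-\mu^2}2|v_{t-1}|^2+C_\mu\alpha_t^2|g_t|^2.$$

Also, $\Phi\le2|\theta|^2+C_\mu|v|^2$ and $|\theta|^2\le C_\mu\Phi$. Whenever $\alpha_t\le c_\mu\lambda/\Lambda^2$, it follows that

$$\Phi_t\le(1-\lambda\alpha_t/4)\Phi_{t-1}+C_\mu\Lambda^2E\alpha_t^2.\tag{12}$$

If $E=0$ and $\alpha_1\le c_\mu\lambda/\Lambda^2$, this gives $|\theta_t|^2\le C_\mu e^{-\lambda T_t/4}|\theta_0|^2$. For any $E$, it gives $\theta_t\to0$ when $\alpha_t\to0$.

### C. Divergence of Adam (Theorem III.3)

**Parameters.** Take $K,\nu,C_1$ from Proposition III.1. For a block with $S>0$, put $\chi=Z/S$ and $\psi=D/S$. Define the cones

$$\mathcal C(\varrho')=\{u:\ S>0,\ |\chi-1/K|<\varrho',\ |\psi|<\varrho'\}.$$

Under He initialization, a block lies in $\mathcal C(\varrho/4)$ and has $S\ge d^{-1/2}$ with a probability $\pi_0>0$ that does not depend on $d$. Set

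$$d=3\Big\lceil\frac{2\log n}{\pi_0}\Big\rceil,\qquad \zeta=\frac\delta{6\sqrt d},\qquad \underline S=\frac1{8\sqrt d},\qquad c_0=\frac14\min\Big(1,\frac{\zeta\lambda\underline S}{2\sqrt\epsilon}\Big),$$

$$\vartheta=\frac{c_0\zeta\varrho}{700C_0},\qquad \Gamma=\frac{\max(4\lambda,\ \sqrt\epsilon/\underline S)}\vartheta .$$

Let $h$ be the largest number with $11\Gamma Kh\le\zeta\lambda$ for which $\varrho/(200h)$ is a positive integer.

These parameters, their reciprocals, $N$, and $\Lambda=\lambda+1+\sum_i|\ell_i|$ are all at most $d^{O(1)}$. We write $O_*(\cdot)$ when the implied constant is at most $d^{O(1)}$. Each of the finitely many smallness conditions on $\alpha^*$ below can be met with $\alpha^*=d^{-O(1)}$.

**Proof of (i).** The labels in (5) sum to zero, so $F$ does not depend on $c$. A unit $(a,w,b)$ contributes to the loss the amount

$$a\sum_iy_i\big[\sigma(2\ell_i^\top w+b/N)-\sigma(\ell_i^\top w+b/N)\big].$$

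In one block, the forms $\pm2\zeta\lambda S$ contribute at most $4\zeta\lambda|S|$ to the modulus of the sum. Since $0\le\phi_1\le h$ and $0\le\phi_2\le10h$, identity (3), with the bias absorbed into $Y$, bounds the contribution of the teeth by $2\zeta\lambda|S|$. The whole sum therefore has modulus at most $6\zeta\lambda\sqrt d\,|w|=\delta\lambda|w|$. Now (i) follows from $|a||w|\le(a^2+|w|^2)/2$.

**Proof of (ii).** At $b=0$, the two samples of each pair in (5) are both active or both inactive. Their bias gradients cancel, so the biases remain zero under both optimizers. The units then evolve separately, with gradients

$$g^a=\lambda a+\Psi(w),\qquad g^w=\lambda w+a\nabla\Psi(w).$$

We have $w^\top\nabla\Psi=\Psi$, $\;|\Psi|\le\delta\lambda|w|$ and $|\nabla\Psi|\le\sum_i|\ell_i|$. So (11) holds with $E=0$, and Appendix B applies.

**Proof of (iii).** With probability at least $1-1/n$, every unit has a block with $u_0\in\mathcal C(\varrho/4)$ and $S_0\ge d^{-1/2}$. For large $n$, the Gaussian tail bound gives $\max_k|a_{k,0}|\le\vartheta d^{-1/2}$ with probability at least $1-1/n$. Assume both events. Fix a unit and one such block $u$.

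*Step 1: the output weight.* We claim:

$$\text{if }S_{t-1}\ge\underline S\text{ and }a_{t-1}\le2\vartheta S_{t-1},\text{ then step }t\text{ increases }a-2\vartheta S\text{ by at least }c_0\alpha_t/2.\tag{13}$$

Every block has $\Psi_0\le-\zeta\lambda|S|$, and $2\vartheta\le\zeta/2$. Hence $g_t^a\le-\zeta\lambda\underline S/2$. Since $\Psi$ is Lipschitz, (6) gives $|g_r^a-g_t^a|=O_*(\alpha^*(t-r))$ for $r\le t$. Comparing with the constant sequence $g^a_t$ in (7), we find

$$-U_t(g^a)\ge2c_0-O_*(\alpha^*)\ge c_0.$$

Meanwhile $2\vartheta S$ changes by at most $4\vartheta C_0\alpha_t\le c_0\alpha_t/2$. This proves (13).

*Step 2: the initial phase.* Let $t_0$ be the first time at which $a\ge2\vartheta S$. As long as $T_t\le7\vartheta S_0/c_0$, each coordinate has moved by at most $\varrho S_0/100$. Consequently,

$$S_t\ge0.98S_0,\qquad u_t\in\mathcal C(\varrho/2).\tag{14}$$

Initially $a-2\vartheta S\ge-3\vartheta S_0$. By (13) and induction, $T_t<6\vartheta S_0/c_0$ for every $t<t_0$, provided $\alpha^*\le\vartheta\underline S/c_0$. Thus $t_0$ is finite, $T_{t_0}\le7\vartheta S_0/c_0\le S_0$, and (14) holds for all $t\le t_0$.

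*Step 3: regularity.* To the right of $\chi_{t_0}$, choose the nearest complete rising segment of $\phi_1$. To its left, choose the nearest complete falling segment. Both lie within $2h$ of $\chi_{t_0}$. Choose two segments of $\phi_2$ around $\psi_{t_0}$ in the same way. These have length $10h$ and lie within $30h$ of $\psi_{t_0}$. Call the four segments *guards*.

We prove by induction that, at every time from $t_0$ on,

$$S\ge\underline S,\qquad a\ge\vartheta S,\qquad\text{and neither }\chi\text{ nor }\psi\text{ has reached the far end of a guard.}\tag{15}$$

This holds at $t_0$. Suppose it holds on $[t_0,t)$. One step changes $\chi$ and $\psi$ by $O_*(\alpha^*)$, and $30h\le0.15\varrho$. Hence $u_0,\dots,u_t\in\mathcal C(\varrho)$.

In this cone, let $p=\phi_1'(\chi)\in\{K^2,-1\}$ and $q=K\phi_2'(\psi)\in\{\pm K\}$. At kinks we take left derivatives, which is what $\sigma'(0)=0$ produces. Then

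$$\nabla\Psi_0=\Gamma\big[Kp\,(-\chi,-\chi,1)+q\,(1-\psi,-1-\psi,0)\big]+\frac{\Psi_0}S(1,1,0)=\Gamma\big(\gamma(p,q)+e\big),$$

where $|e|_\infty\le K^3\varrho+K\varrho+2\zeta\lambda/\Gamma\le1/4$.

For $r\in(t_0,t]$, take $A=\Gamma a_{r-1}$. By (15), $A\ge\sqrt\epsilon$ and $\lambda|u_{r-1}|_\infty\le\lambda S_{r-1}\le A/4$. By (6), the block gradients at all steps $r'\le r$ satisfy

$$|g_{r'}/A-\gamma_{r'}|_\infty\le\tfrac12+O_*(\alpha^*(r-r')).$$

For small $\alpha^*$, every step in $(t_0,t]$ is therefore regular.

*Step 4: growth.* In the cone, $0\le\nu Z\le S$. Proposition III.1(a) gives $2S_t\ge S_{t_0}+\nu(T_t-T_{t_0})/2-C_1\alpha^*$, and hence

$$S_t\ge S_0/3+\nu(T_t-T_{t_0})/4\ge\underline S.\tag{16}$$

The quantity $a-2\vartheta S$ is nonnegative at $t_0$. It increases whenever it is nonpositive, by (13), and it never drops by more than $2C_0\alpha^*$ in one step. So $a_t\ge2\vartheta S_t-2C_0\alpha^*\ge\vartheta S_t$.

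*Step 5: confinement.* Let $[\chi',\chi'']$ be the right guard of $\chi$, and suppose $\chi_t\ge\chi''$. Let $s\in[t_0,t)$ be the last time with $\chi_s\le\chi'$. Then $p_r>0$ on $(s+1,t]$. Using Proposition III.1(b), $|\Delta S|\le2C_0T$ and $0<\chi'\le2/K$, we get

$$\frac{h}{K^2+1}S_t\le\Delta Z-\chi'\Delta S\le\Big(\frac{4C_0}K-\frac12\Big)T+C_1\alpha^*\le C_1\alpha^*.$$

For small $\alpha^*$, this contradicts (16). The left guard is handled in the same way with $\varsigma=-1$. Thus $\chi$ varies by at most $4h$ on $[t_0,t]$.

Now let $[\psi',\psi'']$ be the right guard of $\psi$, and suppose $\psi_t\ge\psi''$. Let $s\in[t_0,t)$ be the last time with $\psi_s\le\psi'$. Then $q_r>0$ on $(s+1,t]$, and

$$|\Delta Z|=|\chi_s\Delta S+S_t\Delta\chi|\le4C_0T/K+4hS_t.$$

Proposition III.1(c), $|\psi'|\le1/K$ and $\nu\ge12C_0/K$ give

$$10hS_t\le\Delta D-\psi'\Delta S\le4hS_t+\Big(\frac{6C_0}K-\frac\nu2\Big)T+C_1\alpha^*\le4hS_t+C_1\alpha^*.$$

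This again contradicts (16), and the left guard is symmetric. The induction is complete.

Finally, (14), (16) and $T_{t_0}\le S_0$ give $S_t\ge S_0/12+\nu T_t/4$ for all $t$. Since $|w_t|\ge S_t/\sqrt2$, part (iii) holds with $\kappa=\nu/17$. ∎

### D. Other Losses (Corollary III.4)

The proof of (iii) uses the gradient formulas only in Steps 1 and 3. Both steps tolerate an additional error of at most $\alpha^*$ in every gradient coordinate, since this only changes the $O_*(\alpha^*)$ terms. We fix $\alpha^*$ to allow for such errors.

Without biases, $f(\eta x)=\eta f(x)$. For $y=\pm1$,

$$\tfrac12(\eta f-y/\eta)^2=\text{const}-yf+\tfrac{\eta^2}2f^2,\qquad \tfrac2\eta\log(1+e^{-y\eta f})=\text{const}-yf+\tfrac2\eta\log\cosh\tfrac{\eta f}2 .$$

After the stated rescalings, both problems amount to the objective of Theorem III.3 plus a nonnegative term that vanishes at zero. So zero is the unique minimizer.

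The extra gradient is an average of $\eta^2f\nabla f$ or of $\tanh(\eta f/2)\nabla f$. Its inner product with $\theta$ is nonnegative, because $\theta^\top\nabla f=2f$. On any fixed bounded set, its norm is at most $\min(\alpha^*,|\theta|)$ once $\eta$ is small.

For large $n$, all initial weights have modulus at most $n$ with probability at least $1-1/n$. By (6), the Adam iterates with $T_t\le T^*$ then lie in a fixed bounded set, and (iii) follows for these iterates. Enlarge the set to contain the ball $|\theta|^2\le C_\mu|\theta_0|^2$ for all such initial weights. Condition (11) holds there with $E=0$. By (12) and induction, mSGD stays in this ball and satisfies (ii). ∎

### E. Almost Inactive Units (Proposition III.5 and Theorem III.6)

In estimates over an interval $(s,t]$, we write $T=T_t-T_s$, and $o(1)$ tends to zero as $s\to\infty$, uniformly in $t$.

We use the following *barrier principle*. Suppose $X_t-X_{t-1}\to0$ and, for some $c>0$, we have $X_t-X_s\le-cT+o(1)$ whenever $X_s,\dots,X_{t-1}>0$. Then $\limsup X_t\le0$. Indeed, $X$ cannot stay positive forever, and each late positive excursion starts at height $o(1)$ and rises by at most $o(1)$.

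**Proof of Proposition III.5.** For fixed $j$, the difference $|w_{t-1}-w_{t-1-j}|$ tends to zero, and it is at most $C_0\alpha_1j$. By dominated convergence,

$$|\langle g\rangle_t-\lambda w_{t-1}|\le\bar g+o(1),\qquad\|g\|_t\le\lambda|w_{t-1}|+\bar g+o(1).$$

Fix $\delta'>0$. For large $t$, the quantity $\operatorname{sign}(w_{t-1})U_t$ is bounded below by a positive constant whenever $\lambda|w_{t-1}|>\bar g+\delta'$. Apply the barrier principle to $\pm w_t-(\bar g+\delta')/\lambda$, and let $\delta'\to0$. ∎

**Proof of Theorem III.6.** Let $H=2M$ and $\ell=(1,-\tau,\dots,-\tau)\in\mathbb R^{d+1}$. All labels are $-1$, and

$$x_1=\frac{H\sqrt\epsilon}\tau\,\ell,\qquad x_2=-\frac{x_1}G,\qquad x_3=\dots=x_N=0.$$

We will choose $G$ large in terms of $\beta_1,\beta_2,M,N$. We then choose $\tau\le\min(1/G,\,1/(2d))$ small in terms of these quantities and $d$.

Each sample loss $\log(1+e^{f(x_i)})$ is convex in the weights and minimized at zero. Its gradient is bounded and has nonnegative inner product with the weights. Part (i) follows from Appendix B.

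For (ii), divide all gradients by $\sqrt\epsilon$. This replaces $\epsilon$ by $1$ and $\lambda$ by $\lambda/\sqrt\epsilon$, which we again call $\lambda$. Fix a unit, with coordinates $w^{(0)},\dots,w^{(d)}$, and put $z_t=\ell^\top w_t$.

*Step 1: no exact ties.* Fix the batches and the activation patterns of all units up to step $t$. With these frozen, $z_t$ is a real-analytic function of the initial weights on the whole space. By (6), it differs from $z_0$ by a bounded amount, so it is not identically zero and its zero set is null. Taking a countable union, we see that for almost every initialization $z_t\ne0$ for all $t$.

Exactly one sample therefore activates the unit at each step. Let $I_t$ indicate that batch $t$ contains it. Its conditional mean is $\pi=1-(1-1/N)^M$, or $\pi=1$ for full batches. By martingale convergence, almost surely

$$\sum_{s<r\le t}\alpha_rI_r=\pi T+o(1).\tag{17}$$

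Since $f\ge0$, the derivative of the loss lies in $[1/2,1)$. The gradient is thus $p_t\ell/\tau+\lambda w_{t-1}$, where

- $p_t=0$ if $I_t=0$;
- $p_t\in[1,H]$ if $I_t=1$ and $z_{t-1}>0$;
- $p_t\in[-H/G,-1/G]$ if $I_t=1$ and $z_{t-1}<0$.

*Step 2: the activations vanish.* By Proposition III.5, eventually $\tau\lambda|w^{(0)}|\le2H$ and $\lambda|w^{(j)}|\le2H$ for $j\ge1$. Hence $\tau g_t^{(0)}=p_t+\tau\lambda z_{t-1}+e_t$, with $|e_t|\le2Hd\tau^2$ eventually.

Let $\tilde U$ denote (2) with $\epsilon=\tau^2$, and put $\tilde p_t=p_t+\tau\lambda z_{t-1}$. By (6) and (7), for large $t$,

$$(z_t-z_{t-1})/\alpha_t=-\tilde U_t(\tilde p)+O(d\tau).\tag{18}$$

The implied constant depends only on $\beta_1,\beta_2,M$, and the denominator of $\tilde U_t(\tilde p)$ eventually lies in $[\tau,5H]$.

Fix $\delta'>0$. If $|z_{t-1}|>\delta'$, then $z$ has kept its sign for a number of steps tending to infinity with $t$. On those steps $p$ has the sign of $z$ or is zero. Therefore

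$$\operatorname{sign}(z_{t-1})\,\tilde U_t(\tilde p)\ge\frac{1-\beta_1}{5HG}I_t-o(1).$$

For small $\tau$, equations (17) and (18) let us apply the barrier principle to $\pm z_t-\delta'$. So $z_t\to0$, and all activations tend to zero. By (7), we may now replace $\tilde p$ by $p$ in (18).

*Step 3: bursts recur.* Call a step with $p_t>0$ a burst. Define $B_t$ and $J_t$ as in (8), with $L=\lceil\sqrt G\rceil$.

Suppose $J_t=0$. For large $G$, the denominator of $\tilde U_t(p)$ is at most $H/G+H\beta_2^{L/2}+\tau\le3H/G$. The negative terms of $p$ thus contribute at least $c_1I_t$ to $-\tilde U_t(p)$, where $c_1=(1-\beta_1)/(3H)$. By the remark after (6), the positive terms contribute at least $-C_0(\beta_1/\sqrt{\beta_2})^L$.

When $J_t=1$, we use (6) instead. For large $G$ and small $\tau$, all late steps then satisfy

$$(z_t-z_{t-1})/\alpha_t\ge c_1I_t-c_1\pi/2-2C_0J_t.$$

Summing, and using $z_t\to0$, (8) and (17), we obtain

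$$\sum_{s<r\le t}\alpha_rB_r\ge\frac{c_1\pi}{4C_0L}T-o(1).\tag{19}$$

*Step 4: the weights stay large.* Let $j\ge1$, so that $g_t^{(j)}=-p_t+\lambda w_{t-1}^{(j)}$. For large $t$, its Adam denominator lies in $[1,4H]$. If also $\lambda w_{t-1}^{(j)}<1/G$, then $-\langle g^{(j)}\rangle_t\ge(1-\beta_1)B_t-2H/G$. On any late interval of such steps, (19) gives

$$\Delta w^{(j)}\ge\Big(\frac{(1-\beta_1)c_1\pi}{16HC_0L}-\frac{2H}G\Big)T-o(1).$$

Since $L=\lceil\sqrt G\rceil$, the coefficient is positive for large $G$. The barrier principle yields $\liminf\lambda w_t^{(j)}\ge1/G$ for every $j\ge1$. Undoing the rescaling proves the lower bound with $\kappa'=1/G$.

For the upper bound, Proposition III.5 gives $\limsup\lambda|w_t^{(j)}|\le2M$ for $j\ge1$. Moreover, $w_t^{(0)}=\tau\sum_{j\ge1}w_t^{(j)}+o(1)$. Hence $\limsup\lambda|w_t|\le2M\sqrt{d(1+d\tau^2)}\le3M\sqrt d$, and undoing the rescaling completes the proof. ∎
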